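# OPTIMAL SOURCES AND MINIMAX RATES FOR THE POTENTIAL IN A SUBDIFFUSION EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the potential in a subdiffusion equation of order $\theta\in(0,1)$, in dimension $d\le3$, from $N$ noisy values of one solution at uniformly distributed points. The potential has $\alpha\in\mathbb N$ bounded derivatives and equals $1$ outside a fixed compact set. The source may be chosen freely in a ball of $L^p$, $1\le p\le2$. We prove a minimax lower bound valid for all such sources. For unit initial and boundary data, we construct positive sources, depending on $N$, that attain it, up to a factor $\log N$ at two critical orders. A single source independent of $N$ attains it up to logarithmic factors. If $\theta\ge1/p-1/2$, the optimal exponent is $\alpha/(2\alpha+4+d)$, as for the heat equation. Below this threshold it is strictly larger. For $p=1$ it tends to $\alpha/(\alpha+2+d)$ as $\theta\to0$. Thus, for $\alpha>2+d$ and small $\theta$, the whole potential can be recovered faster than $N^{-1/2}$.

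2020 *Mathematics Subject Classification.* 35R11, 35R30, 62G05, 62C20.

*Key words and phrases.* Inverse potential problem, subdiffusion, minimax lower bound, optimal source, contraction rate.

## 1. Introduction

In this paper, we determine how much the choice of the source can improve the statistical recovery of a potential in a subdiffusion equation. The starting point is the work of Kow and Wang [KW25]. For $\theta\in(4/5,1)$, $d=2,3$ and potentials of smoothness $\alpha$, they proved posterior contraction at the rate $N^{-(\alpha+1)/(3(2\alpha+2+d))}$. They also showed that, for a fixed source in $L^2$, no estimator converges uniformly faster than $N^{-\alpha/(2\alpha+2+d)}$.

In [KW25] the source has to be large enough for a maximum principle to apply. This suggests treating it as part of the method, together with the estimator. We therefore bound its $L^p$ norm and ask for the best rate over all sources and all estimators. The case $p=2$ is the setting of the lower bound in [KW25]. The case $p=1$ limits only the total mass injected.

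The answer changes at $\theta=1/p-1/2$, for the following heuristic reason. A pulse of duration $\tau$ and unit $L^p$ norm raises the solution to height $\tau^{\theta-1/p}$ and is seen by a fraction $\tau$ of the samples. Its information is of order $\tau^{1+2\theta-2/p}$, which grows as $\tau\to0$ exactly when $\theta<1/p-1/2$. The gain is limited by the diffusion length and by the need to catch the pulse with some samples. These limits produce three further regimes.

### 1.1. Mathematical setup

Let $d\in\{1,2,3\}$, let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain, and put $\mathcal O_T=(0,T)\times\mathcal O$. For $0<\theta<1$, let $u_f$ solve the initial-boundary value problem (IBVP)

$$
\begin{cases}
\partial_t^\theta(u-u_0)-\Delta u+f(x)u=h(t,x)&\text{in }\mathcal O_T,\\
u=g&\text{on }(0,T)\times\partial\mathcal O,\\
u(0,\cdot)=u_0&\text{in }\mathcal O,
\end{cases}\tag{1.1}
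$$

where $\partial_t^\theta$ is the Riemann–Liouville derivative. The precise meaning of (1.1) is given in Section 2.1. Fix an integer $\alpha\ge1$ and a compact set $\mathcal K\subset\mathcal O$ with nonempty interior. The unknown potential belongs to

$$
\mathcal F=\big\{1+\varphi:\ \operatorname{supp}\varphi\subset\mathcal K,\ \|\varphi\|_{W^{\alpha,\infty}(\mathbb R^d)}\le\tfrac12\big\},
$$

a convex compact subset of $C(\overline{\mathcal O})$.

### 1.2. Notations

Constants in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on the fixed parameters of the problem, including the bound on the source. They do not depend on $N$, on the potentials or on the source itself. We write $\|\cdot\|_q$ for $L^q$ norms, $\|\cdot\|$ for the norm of $L^2(\mathcal O)$, and $\wedge,\vee$ for minimum and maximum.

**Organization of the paper.** Section 2 contains the model and the theorems. Section 3 collects properties of the solution operator. The forward and inverse estimates are derived in Section 4 and used to prove the theorems in Section 5. Section 6 concludes.

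## 2. Measurement model and theorems

### 2.1. Precise formulation of the IBVP

We assume that

$$
\text{there is } w\in C^{1,2}(\overline{\mathcal O_T})\text{ with } w(0,\cdot)=u_0\text{ and } w=g\text{ on }(0,T)\times\partial\mathcal O. \tag{2.1}
$$

This holds under [KW25, (2.5)–(2.6)]. The function $h_w=\Delta w-\partial_t^\theta(w-u_0)$ is then bounded.

Let $A=-\Delta$ with domain $H^2(\mathcal O)\cap H^1_0(\mathcal O)$, and put $A_f=A+f$. For $s>0$, let $\pi_s$ be the probability density on $(0,\infty)$ with Laplace transform $e^{-sz^\theta}$. We recall from [Zol86] that $\pi_1$ is bounded, continuous and positive on $(0,\infty)$, and that

$$
\pi_s(t)=s^{-1/\theta}\pi_1(ts^{-1/\theta}),\qquad \pi_s*\pi_{s'}=\pi_{s+s'}.
$$

For $h\in L^1(\mathcal O_T)$ we define

$$
G_fF(t)=\int_0^\infty\!\!\int_0^t\pi_s(t-t')e^{-sA_f}F(t')\,dt'\,ds,\qquad u_f=w+G_f(h+h_w-fw). \tag{2.2}
$$

By Lemma 3.1, this is the solution considered in [KW25] when $h\in L^2$, and its continuous extension otherwise.

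### 2.2. The statistical model

As in [KW25], we observe $(Y_i,Z_i)_{i=1}^N$, where

$$
Y_i=u_f(Z_i)+\sigma W_i .
$$

Here $\sigma>0$ is fixed, the points $Z_i=(t_i,x_i)$ are uniform on $\mathcal O_T$, the $W_i$ are standard normal, and all these variables are independent. The law of the data and its expectation are denoted by $\mathbb P^N_{f,h}$ and $\mathbb E^N_{f,h}$. The source is known, and estimators may be randomized.

### 2.3. Main results

Fix $1\le p\le2$ and put

$$
\kappa=\frac1p-\frac12,\qquad D=d+\frac2\theta,\qquad \theta_1=\frac{2}{p(\alpha+4)},\qquad \theta_2=\frac{2\kappa}{4-d\kappa}.
$$

If $\kappa>0$, then $\theta_2<\kappa$. Each $\theta\in(0,1)$ falls in exactly one of the following cases:

$$
\beta=\begin{cases}
\dfrac1{2\alpha+4+d}&\text{(I)}\quad\theta\ge\kappa,\\[2ex]
\dfrac1{2\alpha+8+d-4\kappa/\theta}&\text{(II)}\quad\theta_2\le\theta<\kappa\text{ and }\theta>\theta_1,\\[2ex]
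\dfrac{1-4p/D}{p\alpha+d}&\text{(III)}\quad\theta_1<\theta<\theta_2,\\[2ex]
\dfrac{1/p-\theta}{\alpha+2+d(1/p-\theta)}&\text{(IV)}\quad\theta<\kappa\text{ and }\theta\le\theta_1.
\end{cases}\tag{2.3}
$$

We set

$$
\varepsilon_N=N^{-\alpha\beta},\qquad \ell_N=\begin{cases}\log N&\text{if }\theta\in\{\theta_2,\kappa\},\\1&\text{otherwise.}\end{cases}
$$

#### 2.3.1. A lower bound for all sources

**Theorem 2.1.** *Assume (2.1) and let $B>0$. There is $c>0$ such that, for all large $N$,*

$$
\inf_{\|h\|_{L^p(\mathcal O_T)}\le B}\ \inf_{\hat f_N}\ \sup_{f\in\mathcal F}\ \mathbb P^N_{f,h}\Big(\|\hat f_N-f\|_{L^1(\mathcal O)}\ge c\,\varepsilon_N/\ell_N\Big)\ge\frac1{16}.
$$

The source may change sign and depend on $N$. The same bound follows for the $L^2$ loss. A draw from a posterior distribution is a randomized estimator, so we also obtain a limit on contraction rates.

**Corollary 2.2.** *In the setting of Theorem 2.1, for all large $N$, every source with $\|h\|_p\le B$ and every prior $\Pi_N$ on the potential satisfy*

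$$
\sup_{f_0\in\mathcal F}\mathbb E^N_{f_0,h}\,\Pi_N\Big(f:\|f-f_0\|_{L^1(\mathcal O)}\ge c\,\varepsilon_N/\ell_N\ \Big|\ (Y_i,Z_i)_{i=1}^N\Big)\ge\frac1{16}.
$$

For $p=2$, every $\theta$ is in case (I) and $\ell_N=1$. The potentials used in the proof also belong to the class $\tilde{\mathcal F}_\alpha$ of [KW25]. For integer $\alpha$ and $d\le3$, this raises the lower bound of [KW25, Theorem 2.13] to a multiple of $N^{-\alpha/(2\alpha+4+d)}$. For $\theta>1/2$, the same bound holds for all sources of bounded mass.

#### 2.3.2. Sources attaining the bound

**Theorem 2.3.** *Let $u_0=g=1$. For all large $N$ there are a bounded source $h_N\ge2$ with $\|h_N-2\|_{L^p(\mathcal O_T)}\le1$ and an estimator $\hat f_N$ such that*

$$
\sup_{f\in\mathcal F}\mathbb E^N_{f,h_N}\|\hat f_N-f\|_{L^2(\mathcal O)}^2\lesssim\varepsilon_N^2 .
$$

In case (I) we take $h_N\equiv2$. In cases (II) and (IV) we add a short pulse that is uniform on $\mathcal K$. In case (III) the pulse is applied on small balls around the points of a lattice. These data satisfy the hypotheses on $u_0$, $g$ and $h$ in [KW25, Theorem 2.6], with $M_0=2$.

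**Theorem 2.4.** *Let $u_0=g=1$. There are a source $h\ge2$, independent of $N$, with $\|h-2\|_{L^p(\mathcal O_T)}\le1$, and estimators $\hat f_N$ such that, for all large $N$,*

$$
\sup_{f\in\mathcal F}\mathbb E^N_{f,h}\|\hat f_N-f\|_{L^2(\mathcal O)}^2\lesssim\varepsilon_N^2(\log N)^4 .
$$

**Example 2.5.** In cases (II)–(IV), the value of $\beta$ is strictly larger than in case (I). For $p=1$, $d=2$ and $\alpha=12$, the optimal exponent is as follows.

| $\theta$ | $[1/2,1)$ | $1/3$ | $1/4$ | $1/8$ | $\to0$ |
|---|---|---|---|---|---|
| $\alpha\beta$ | $2/5$ | $3/7$ | $18/35$ | $2/3$ | $\to3/4$ |

It exceeds the parametric exponent $1/2$ at $\theta=1/4$. For these $d$ and $\alpha$, the upper and lower bounds of [KW25] have exponents $13/84$ and $3/7$.

### 2.4. Related results and remarks

The rate in case (I) is known for the Schrödinger equation [Nic20, NvdGW20] and for the heat equation [Kek22], with fixed smooth data. Adaptive procedures are developed in [KSvdV24, GS26]. Lu, Zu and Jia [LZJ26] study the initial state of a subdiffusion equation, and note that their bounds, like those of [KW25], do not match. In all these works the excitation is fixed. Optimal sources for deterministic elliptic cost functionals are studied in [BCM25]. We know of no earlier minimax result for (1.1) that is uniform over sources, or of the rates (II)–(IV). These rates do not occur for the heat equation in dimension $d\le3$; see Remark 5.1.

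The contraction theorems in [GN20, GS26] assume a uniformly bounded forward map, which fails over a ball of sources in $L^1$. We work instead with the Hellinger distance, which limits the contribution of each sample. That singularities can yield rates faster than $N^{-1/2}$ is classical in parametric models [IH81].

Three of our tools are borrowed. Formula (2.2) is the usual subordination formula [MS19]. The reduction to testing on a hypercube is Assouad's [Tsy09]. The estimator in Lemma 5.2 is a nonlinear version of the multilevel residual correction of Wasilkowski and Woźniakowski [WW07] and Krieg [Kri19]. The main new estimate is Proposition 4.1.

## 3. Well-posedness of the IBVP

Write $R_f(z)=(z^\theta+A_f)^{-1}$. A hat on a function of time denotes its Laplace transform.

**Lemma 3.1.** *Let $f,\tilde f$ be continuous with values in $[1/2,3/2]$.*

(i) *The kernel of $G_f$ is nonnegative and lies between those of $G_{3/2}$ and $G_{1/2}$. The norm of $G_f$ on $L^q(\mathcal O_T)$ is at most $2$, for $1\le q\le\infty$ and $T\le\infty$.*

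(ii) *One has $\widehat{G_fF}(z)=R_f(z)\hat F(z)$ for $\operatorname{Re}z>0$. If $h\in L^2(\mathcal O_T)$, then $u_f$ solves (1.1) in the sense of [KW25, (2.12)].*

(iii) *One has*

$$
G_f-G_{\tilde f}=-G_f(f-\tilde f)G_{\tilde f},\qquad u_f-u_{\tilde f}=-G_f\big((f-\tilde f)u_{\tilde f}\big). \tag{3.1}
$$

*Outside a null set independent of $f$ and $\tilde f$, the second identity holds pointwise, and $u_f(t,x)$ is continuous in $f$ for the uniform norm.*

*Proof.* Part (i) follows from the kernel inequalities $e^{-3s/2}e^{-sA}\le e^{-sA_f}\le e^{-s/2}e^{-sA}$ and Young's inequality.

The transform in (ii) is $\int_0^\infty e^{-sz^\theta}e^{-sA_f}\hat F(z)\,ds$. If $F\in L^2$ and $v=G_fF$, Plancherel's theorem gives $A_fv\in L^2$. Moreover $v=J^\theta(F-A_fv)$, where $J^\theta$ is the Riemann–Liouville integral. This is the equation $\partial_t^\theta v+A_fv=F$ in the sense of [KW25].

For (iii), apply Duhamel's formula to the kernels of $e^{-sA_f}$ and $e^{-sA_{\tilde f}}$, and use $\pi_s*\pi_{s'}=\pi_{s+s'}$. Put $\bar u=|w|+G_{1/2}(|h|+|h_w|+2|w|)$. By (i), both $\bar u$ and $G_{1/2}\bar u$ are finite almost everywhere. At such points Fubini's theorem applies, and $|u_f-u_{\tilde f}|\le\|f-\tilde f\|_\infty G_{1/2}\bar u$. $\square$

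Let $K_s(x,y)$ be the kernel of $e^{-sA}$, and put $E_s(x)=s^{-d/2}e^{-|x|^2/(8s)}$. We use three standard bounds:

$$
0\le K_s(x,y)\le(4\pi s)^{-d/2}e^{-|x-y|^2/(4s)}, \tag{3.2}
$$

$$
|\partial_y^\nu K_s(x,y)|\lesssim(s\wedge1)^{-|\nu|/2}E_s(x-y)\quad\text{for }y\in\mathcal K,\ |\nu|\le4, \tag{3.3}
$$

$$
K_s(x,y)\gtrsim s^{-d/2}\quad\text{for small }s\text{ and }x,y\in B(y_0,\sqrt s),\ y_0\in\mathcal K. \tag{3.4}
$$

The first is the maximum principle. The second follows from it by interior estimates on a parabolic cylinder of radius $c(s\wedge1)^{1/2}$. The third holds because, near $\mathcal K$, the free and Dirichlet kernels differ by $O(e^{-c/s})$.

## 4. Estimates on forward and inverse problems

Throughout this section $b=N^{-\beta}$ and $N$ is large.

### 4.1. A forward estimate for arbitrary sources

Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$ and put $\psi=\Delta^2\Psi$. Choose $n\simeq b^{-d}$ disjoint cubes $Q_j=y_j+(0,b)^d\subset\mathcal K$, and let $\psi_j(x)=\psi((x-y_j)/b)$. For functions on $\mathcal O_T$, define the norm

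$$
\|v\|_X=\inf\big\{N^{1/p}\|v_1\|_p+N^{1/2}\|v_2\|_2:\ v=v_1+v_2\big\}.
$$

Finally, put

$$
V(s)=s^{1/\theta}(s\wedge b^2)^{d/2},\qquad \Lambda(s)=\frac{s\,(s\wedge b^2)}{(V(s)\vee N^{-1})^{\kappa}},\qquad S=N^{1/2}\int_0^1\Lambda(s)\frac{ds}s .
$$

**Proposition 4.1.** *For every $F\in L^p(\mathcal O_T)$,*

$$
\Big(\sum_{j=1}^n\|G_1(\psi_jG_1F)\|_X^p\Big)^{1/p}\lesssim S\,\|F\|_p .
$$

*Proof.* Extend $F$ by zero. Since $\psi_j$ does not depend on time,

$$
G_1(\psi_jG_1F)=\int_0^\infty\!\!\int_0^\infty e^{-s-s'}\,\pi_{s+s'}*_t\big(e^{-s'A}\psi_je^{-sA}F\big)\,ds\,ds'. \tag{4.1}
$$

**Step 1: Cancellation.** The operator $e^{-s'A}\psi_je^{-sA}$ has kernel $\int K_{s'}(x,y)\psi_j(y)K_s(y,x')\,dy$. We may estimate it directly, or integrate by parts four times and use (3.3). This gives

$$
\big|\pi_{s+s'}*_t(e^{-s'A}\psi_je^{-sA}F)\big|\lesssim\vartheta(s\wedge s')\,B_j,
$$

where

$$
\vartheta(s)=1\wedge\frac{b^4}{(s\wedge1)^2},\qquad B_j=\pi_{s+s'}*_tE_{s'}*_x\big(1_{Q_j}\,(E_s*_x|F|)\big).
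$$

**Step 2: Summation over the cubes.** Put $\bar s=s\vee s'$. Young's inequality and the disjointness of the cubes give

$$
\Big(\sum_j\|B_j\|_p^p\Big)^{1/p}\lesssim\|F\|_p. \tag{4.2}
$$

We claim that, for $0\le\phi\in L^p(\mathbb R^d)$,

$$
\Big(\sum_j\big\|E_{s'}*\big(1_{Q_j}(E_s*\phi)\big)\big\|_2^p\Big)^{1/p}\lesssim(\bar s\wedge b^2)^{-d\kappa/2}\|\phi\|_p. \tag{4.3}
$$

If $s'\ge s$, this holds because convolution with $E_{s'}$ maps $L^p$ to $L^2$ with norm $\lesssim(s')^{-d\kappa/2}$.

If $s'<s$, divide each $Q_j$ into equal cubes $Q$ of side comparable to $\sqrt s\wedge b$. On each of them $\sup_QE_s*\phi\lesssim\inf_QE_{2s}*\phi$, so

$$
\|E_s*\phi\|_{L^2(Q)}\lesssim(s\wedge b^2)^{-d\kappa/2}\|E_{2s}*\phi\|_{L^p(Q)} .
$$

Convolution with $E_{s'}$ is uniformly bounded on $L^2$, and $\ell^p\subset\ell^2$. Summing the $p$-th powers therefore proves (4.3).

Next, $\pi_{s+s'}$ is a probability density bounded by $C\bar s^{-1/\theta}$. Convolution with it maps $L^p(\mathbb R)$ to $L^2(\mathbb R)$ with norm $\lesssim\bar s^{-\kappa/\theta}$. We apply this for each $j$, and then use (4.3) at each time, to get

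$$
\Big(\sum_j\|B_j\|_2^p\Big)^{1/p}\lesssim V(\bar s)^{-\kappa}\|F\|_p .
$$

Since $N^{1/p}=N^{1/2}N^\kappa$, the better of this bound and (4.2) yields

$$
\Big(\sum_j\|B_j\|_X^p\Big)^{1/p}\lesssim N^{1/2}\big(V(\bar s)\vee N^{-1}\big)^{-\kappa}\|F\|_p .
$$

**Step 3: Integration.** By (4.1) and Minkowski's inequality, the quantity to be estimated is at most

$$
CN^{1/2}\|F\|_p\int_0^\infty e^{-\bar s}\Big(\int_0^{\bar s}\vartheta\Big)\big(V(\bar s)\vee N^{-1}\big)^{-\kappa}d\bar s .
$$

The inner integral is at most $2(\bar s\wedge b^2)$ for $\bar s\le1$, and at most $3b^2\bar s$ for $\bar s>1$. Since $V$ increases, the integral over $\bar s>1$ is $\lesssim\int_{1/2}^1\Lambda(s)\,ds/s$. The proposition follows. $\square$

The four cases in (2.3) correspond to the position of the maximum of $\Lambda$.

**Lemma 4.2.** *We have $\beta<1/d$ in all cases, $\beta<1/D$ in cases (II) and (III), and $\beta\ge1/D$ in case (IV). Define*

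$$
s_*=1,\quad b^2,\quad N^{-2/D},\quad(Nb^d)^{-\theta}
$$

*in cases (I), (II), (III), (IV), respectively. Then*

$$
N^{1/2}b^{\alpha+d/p}\Lambda(s_*)=1,\qquad N^{1/2}b^{2-d\kappa}\lesssim S\lesssim\ell_N\,b^{-\alpha-d/p}. \tag{4.4}
$$

*Proof.* For each of the formulas (II)–(IV), the inequality $\beta<1/D$ simplifies to $\theta>\theta_1$. The bound $\beta<1/d$ is then clear in all cases.

Thus $V(1)>1/N$, and there is a unique $s_0\in(0,1)$ with $V(s_0)=1/N$. In cases (II) and (III), $s_0=N^{-2/D}<b^2$. In case (IV), $s_0=(Nb^d)^{-\theta}\ge b^2$.

The function $\Lambda$ is continuous and piecewise a multiple of a power of $s$. Its exponent is

- at least $1$ on $(0,s_0)$;
- $2-D\kappa/2$ on $(s_0,b^2)$, which has the sign of $\theta-\theta_2$;
- $1-\kappa/\theta$ on $(s_0\vee b^2,1)$.

Hence $\Lambda$ is maximal on $(0,1]$ at $s_*$. An exponent vanishes only if $\theta\in\{\theta_2,\kappa\}$, and $\log(1/s_0)\lesssim\log N$. Therefore $S\lesssim\ell_NN^{1/2}\Lambda(s_*)$.

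In the four cases, $N^{1/2}b^{\alpha+d/p}\Lambda(s_*)$ equals

$$
N^{1/2}b^{\alpha+2+d/2},\quad N^{1/2}b^{\alpha+4+d/2-2\kappa/\theta},\quad N^{1/p-4/D}b^{\alpha+d/p},\quad b^{\alpha+2}(Nb^d)^{1/p-\theta}.
$$

Each of these is $1$ by (2.3). The lower bound on $S$ comes from integrating over $(1/2,1)$. $\square$

### 4.2. An inverse estimate for uniform pulses

In the rest of this section $u_0=g=w=1$. Fix $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal K$. For all $t>0$, consider

$$
h(t,x)=2+\rho(t)\chi(x),\qquad \rho(t)=\sum_kc_ke^{-\lambda_kt}\in L^1(0,\infty),\quad c_k\ge0,\ \lambda_k>0. \tag{4.5}
$$

For $\lambda\ge1$, define

$$
m(z)=z^{-1}+z^{-\theta}\hat\rho(z),\qquad \zeta(t)=\frac{\lambda te^{-\lambda t}}{m(\lambda)},\qquad \|\varphi\|_*=\|R_0(\lambda)\varphi\|,
$$

$$
M=-\frac{\lambda m'(\lambda)}{m(\lambda)}+\theta\lambda^\theta R_0(\lambda).
$$

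The operator $M$ is a function of $A$. Since $\hat\rho$ is nonincreasing on $(0,\infty)$, we have $M\ge\theta$.

**Proposition 4.3.** *Let $f,\tilde f\in\mathcal F$, $\varphi=f-\tilde f$ and $v=u_f-u_{\tilde f}$. Uniformly in $f$, $\tilde f$ and $\rho$,*

$$
\int_0^\infty e^{\lambda t}\zeta(t)^2\|v(t)\|^2dt\lesssim\lambda\|\varphi\|_*^2, \tag{4.6}
$$

$$
\Big\|R_0(\lambda)\varphi+M^{-1}\int_0^T\zeta(t)v(t)\,dt\Big\|\le o(1)\|\varphi\|_*\quad\text{as }\lambda\to\infty. \tag{4.7}
$$

*Proof.* Let $\Sigma=\{z:|\arg z|\le3\pi/4,\ |z|\ge\lambda/4\}$. On $\Sigma$, the spectral theorem and the identity $R_f=R_0-R_ffR_0$ give

$$
\|R_f(z)\phi\|\lesssim\lambda^{-\theta}\|\phi\|,\qquad \|R_0(z)\phi\|+\|R_f(z)\phi\|\lesssim\|\phi\|_* .
$$

From $\hat\rho(z)=\sum c_k/(z+\lambda_k)$, we also get on $\Sigma$

$$
|z|^{-1}+|z^{-\theta}\hat\rho(z)|\lesssim\bar m(z):=(\lambda/|z|)^\theta m(\lambda).
$$

Since $d\le3$, the space $H^2(\mathcal O)$ is an algebra contained in $L^\infty$. Multiplication by $a\in H^2(\mathcal O)$ thus has norm $\lesssim\|a\|_{H^2}$ on the domain of $A$, normed by $\|(\lambda^\theta+A)\cdot\|$. By duality,

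$$
\|a\varphi\|_*\lesssim\|a\|_{H^2}\|\varphi\|_*. \tag{4.8}
$$

By (2.2), $u_{\tilde f}=1+G_{\tilde f}(2-\tilde f+\rho\chi)$. Also $R_{\tilde f}(z)\chi=z^{-\theta}(\chi-R_{\tilde f}(z)A_{\tilde f}\chi)$. Hence $\hat u_{\tilde f}(z)=m(z)+a(z)$ on $\mathcal K$, where

$$
a(z)=R_{\tilde f}(z)\big[z^{-1}(2-\tilde f)-z^{-\theta}\hat\rho(z)A_{\tilde f}\chi\big].
$$

The functions $2-\tilde f$ and $A_{\tilde f}\chi$ range over a compact subset of $L^2(\mathcal O)$. For $\phi$ in this set and $z\in\Sigma$, the identity $R_{\tilde f}=R_0-R_0\tilde fR_{\tilde f}$ gives

$$
\|AR_{\tilde f}(z)\phi\|\lesssim\|A(\lambda^\theta+A)^{-1}\phi\|+\lambda^{-\theta}\|\phi\|=o(1)
$$

uniformly. Therefore $\|a(z)\|_{H^2}\le o(1)\bar m(z)$.

Since $\operatorname{supp}\varphi\subset\mathcal K$, (3.1) yields

$$
\hat v(z)=-m(z)R_0(z)\varphi+U(z),\qquad U=mR_ffR_0\varphi-R_f(a\varphi).
$$

Both terms extend holomorphically to a neighborhood of $\Sigma$. By (4.8) and the bounds above, they satisfy on $\Sigma$

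$$
\|\hat v(z)\|\lesssim\bar m(z)\|\varphi\|_*,\qquad\|U(z)\|\le o(1)\bar m(z)\|\varphi\|_* .
$$

If $\operatorname{Re}z\ge\lambda/2$, the disc of radius $|z|/2$ about $z$ lies in $\Sigma$. Cauchy's estimate gives the same bounds for $|z|\,\|\hat v'(z)\|$ and $|z|\,\|U'(z)\|$. Plancherel's theorem on the line $\operatorname{Re}z=\lambda/2$ now shows that

$$
\int_0^\infty t^2e^{-\lambda t}\|v(t)\|^2dt\lesssim\lambda^{-1}m(\lambda)^2\|\varphi\|_*^2,
$$

which is (4.6). Moreover,

$$
\int_0^\infty\zeta v\,dt=-\frac{\lambda\hat v'(\lambda)}{m(\lambda)}=-MR_0(\lambda)\varphi-\frac{\lambda U'(\lambda)}{m(\lambda)} .
$$

The last term has norm $o(1)\|\varphi\|_*$. By (4.6) and the Cauchy–Schwarz inequality, $\|\int_T^\infty\zeta v\,dt\|\lesssim e^{-\lambda T/2}\|\varphi\|_*$. As $M\ge\theta$, (4.7) follows. $\square$

### 4.3. An inverse estimate for pulses on a lattice

Assume case (III), and put $r=N^{-1/D}$ and $\tau=r^{2/\theta}$. By Lemma 4.2 and its proof,

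$$
\tau r^d=N^{-1},\qquad r^4(Nb^d)^{1/p}=b^{-\alpha},\qquad r=N^{-2\eta}b\ \text{ for some }\eta>0. \tag{4.9}
$$

Now let $y_j$ enumerate $b\mathbb Z^d\cap\mathcal K$, and define

$$
h^{(N)}(t,x)=c\,(Nb^d)^{1/p}\,1_{(0,\tau)}(t)\sum_j1_{B(y_j,r)}(x).
$$

For large $N$ the balls are disjoint and lie in $\mathcal O$. We fix $c>0$, independent of $N$, so that $\|h^{(N)}\|_p\le1$.

**Proposition 4.4.** *Let $0<\gamma\le1$, $h\ge2+\gamma h^{(N)}$ and $\|h-2\|_p\le1$. Let $x\in B(y_j,r)$ and $t=L\tau$ with $2\le L\le(\log N)^2$, and suppose $(t,x)$ is outside the null set of Lemma 3.1. If $N$ is large, independently of $\gamma$ and $h$, then all $f,\tilde f\in\mathcal F$ and $\varphi=f-\tilde f$ satisfy*

$$
|\varphi(y_j)|\le C\gamma^{-1}b^\alpha L\big(|u_f-u_{\tilde f}|(t,x)+1\big)+2N^{-\eta}b\|\nabla\varphi\|_\infty. \tag{4.10}
$$

*Proof.* Since $u_{\tilde f}\ge0$, the formula $\mu(E)=G_f(1_Eu_{\tilde f})(t,x)$ defines a finite positive measure on $\mathcal O$. By (3.1),

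$$
(u_f-u_{\tilde f})(t,x)=-\int\varphi\,d\mu .
$$

**Step 1: The mass of $\mu$.** By Lemma 3.1(i),

$$
\mu(\mathcal O)\ge\gamma\,G_{3/2}^2h^{(N)}(t,x)=\gamma\int_0^\infty se^{-3s/2}\big(\pi_s*_te^{-sA}h^{(N)}\big)(t,x)\,ds .
$$

Restrict the integral to $s\in[t^\theta,2t^\theta]$. There $\pi_s(t-t')\gtrsim1/t$ for $0<t'<\tau$. Also $s\ge r^2$, so (3.4) applies on $B(y_j,r)$. Using (4.9) and $d\le3$, we obtain

$$
\mu(\mathcal O)\gtrsim\gamma\,t^{2\theta-1-\theta d/2}(Nb^d)^{1/p}\tau r^d=\gamma L^{2\theta-1-\theta d/2}b^{-\alpha}\ge\gamma L^{-1}b^{-\alpha}.
$$

**Step 2: The tail of $\mu$.** Put $\bar r=N^\eta r=N^{-\eta}b$. For $|x-y|\ge\bar r$ and $k\in\mathbb N$, (3.2) gives $K_s(x,y)\le C_k\bar r^{-d-2k}s^k$. By scaling and Laplace transformation,

$$
\int_0^\infty s^k\pi_s(t')\,ds=\frac{k!\,(t')^{(k+1)\theta-1}}{\Gamma((k+1)\theta)} .
$$

Take $k$ with $(k+1)\theta\ge1$. Since $\|u_{\tilde f}\|_{L^1(\mathcal O_T)}\lesssim1$,

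$$
\mu(\{y:|x-y|\ge\bar r\})\le C_k'\,\bar r^{-d}\tau^{\theta-1}\big(N^{-2\eta}(\log N)^{2\theta}\big)^k .
$$

For a sufficiently large fixed $k$ and large $N$, this is at most $1$. As $\|\varphi\|_\infty\le1$, it follows that

$$
\Big|\int\varphi\,d\mu-\mu(\mathcal O)\varphi(y_j)\Big|\le2\bar r\,\mu(\mathcal O)\|\nabla\varphi\|_\infty+2 .
$$

Dividing by $\mu(\mathcal O)$ proves (4.10). $\square$

## 5. Proof of theorems

*Proof of Theorem 2.1.* We first relate the norm of $X$ to total variation. Let $v=u_f-u_{f'}$. The squared Hellinger distance for one observation is the mean of $2(1-e^{-v^2/(8\sigma^2)})$ over $\mathcal O_T$. If $v=v_1+v_2$, then $1\wedge v^2\le2|v_1|^p+2v_2^2$. Subadditivity of the squared Hellinger distance gives

$$
\operatorname{TV}(\mathbb P^N_{f,h},\mathbb P^N_{f',h})^2\lesssim N\int_{\mathcal O_T}(1\wedge v^2)\lesssim\|v\|_X^p+\|v\|_X^2. \tag{5.1}
$$

With the notation of Section 4.1, set

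$$
f_\omega=1+a\sum_{j=1}^n\omega_j\psi_j,\qquad\omega\in\{0,1\}^n,\qquad a=c_0b^\alpha/\ell_N .
$$

These smooth functions lie in $\mathcal F$ if $c_0$ is small. Let $\omega^j$ be $\omega$ with its $j$-th coordinate changed, and write $f=f_\omega$ and $f_j=f_{\omega^j}$. By (3.1),

$$
u_{f_j}-u_f=\pm a\,\big(I-G_{f_j}(f_j-1)\big)G_1(\psi_ju_f),\qquad u_f=w+G_1F_\omega,
$$

where $F_\omega=(I-(f-1)G_f)(h+h_w-fw)$. By Lemma 3.1(i), $\|F_\omega\|_p\lesssim1$. The operator $I-G_{f_j}(f_j-1)$ has norm at most $2$ on $L^p$ and on $L^2$, hence on $X$.

To treat the term containing $w$, expand in eigenfunctions of $A$ to see that $\|G_1F\|_2\le\|A^{-1}F\|_2$. Two integrations by parts give $|\int\psi_jw(t)\phi\,dx|\lesssim b^{2+d/2}\|\phi\|_{H^2}$. Hence $\|G_1(\psi_jw)\|_X\lesssim N^{1/2}b^{2+d/2}$.

Proposition 4.1 and (4.4) now imply, for every $\omega$,

$$
\Big(\frac1n\sum_j\|u_{f_{\omega^j}}-u_{f_\omega}\|_X^p\Big)^{1/p}\lesssim a\big(b^{d/p}S+N^{1/2}b^{2+d/2}\big)\lesssim a\,b^{d/p}S\lesssim c_0 .
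$$

Choose $c_0$ small. By Markov's inequality and (5.1), for every $\omega$ at least half of the indices $j$ satisfy $\operatorname{TV}(\mathbb P^N_{f_\omega,h},\mathbb P^N_{f_{\omega^j},h})\le1/2$.

Given an estimator $\hat f_N$, let $\hat\omega$ minimize $\|\hat f_N-f_\omega\|_1$ over $\omega$, and let $d_H$ be the Hamming distance. The two-point testing inequality in each coordinate gives

$$
2^{-n}\sum_\omega\mathbb E^N_{f_\omega,h}\,d_H(\hat\omega,\omega)\ge2^{-n-1}\sum_\omega\sum_j\Big(1-\operatorname{TV}\big(\mathbb P^N_{f_\omega,h},\mathbb P^N_{f_{\omega^j},h}\big)\Big)\ge\frac n8 .
$$

Since $d_H\le n$, there is $\omega$ under which $d_H(\hat\omega,\omega)\ge n/16$ with probability at least $1/16$. On that event,

$$
\|\hat f_N-f_\omega\|_1\ge\tfrac12\|f_{\hat\omega}-f_\omega\|_1\ge\tfrac1{32}\,a\,nb^d\|\psi\|_1\gtrsim\varepsilon_N/\ell_N .
$$

All constants depend on $h$ only through $B$. $\square$

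**Remark 5.1.** Theorem 2.1 also holds for the heat equation, $\theta=1$, with the rate of case (I). Here $\pi_s$ is the point mass at $s$, and only the proof of Proposition 4.1 changes. Split (4.1) into dyadic rectangles in $(s,s')$. On each one, bound $E_s$ and $E_{s'}$ by constant multiples of their values at the upper endpoints; the weight $\vartheta$ varies by a bounded factor. The average of $\pi_{s+s'}$ over the rectangle is a probability density bounded by $C/\bar s$, which is all that Step 2 requires.

We next turn the inverse estimates into estimators.

**Lemma 5.2.** *Let $u_0=g=1$ and let $h$ be as in (4.5). There are $\lambda_0,C_0\ge2$, independent of $\rho$, with the following property. If $\lambda_0\le\lambda\le b^{-2/\theta}\wedge(Nb^d/C_0)$, then some estimator satisfies*

$$
\sup_{f\in\mathcal F}\mathbb E^N_{f,h}\|\hat f_N-f\|^2\lesssim b^{2\alpha}+\frac1{Nb^{d+4}\lambda\,m(\lambda)^2}. \tag{5.2}
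$$

*Proof.* Put $b_k=2^kb$, and let $J$ be the largest integer with $b_J\le1$. For $0\le k\le J$, take disjoint sets $I_k$ of $N_k=\lfloor2^{-kd-1}N\rfloor$ observations. Since $Nb^d\ge2$, we have $N_kb_k^d\ge Nb^d/4$.

Let $P_k$ be the spectral projection of $A$ onto $[0,b_k^{-2}]$. Its kernel satisfies

$$
\|P_k(x,\cdot)\|^2=P_k(x,x)\le eK_{b_k^2}(x,x)\lesssim b_k^{-d}.
$$

A difference $\varphi$ of two elements of $\mathcal F$ has compact support in $\mathcal O$, so $\|A^{\alpha/2}\varphi\|\lesssim1$. Thus

$$
\|(I-P_k)\varphi\|\lesssim b_k^\alpha,\qquad\|(I-P_k)\varphi\|_*\lesssim b_k^{\alpha+2}. \tag{5.3}
$$

Start from $f_{J+1}=1$. For $k=J,\dots,0$, put

$$
\xi_k=\frac{|\mathcal O_T|}{N_k}\sum_{i\in I_k}\zeta(t_i)\big(Y_i-u_{f_{k+1}}(Z_i)\big)P_k(x_i,\cdot),
$$

and let $f_k$ be the point of $\mathcal F$ nearest to $f_{k+1}-(\lambda^\theta+A)M^{-1}\xi_k$ in the norm $\|\cdot\|_*$.

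Condition on $f_{k+1}$, and write $\varphi=f-f_{k+1}$ and $v=u_f-u_{f_{k+1}}$. Then $\mathbb E\xi_k=P_k\int_0^T\zeta v\,dt$. By (4.6) and $\int_0^\infty\zeta^2=1/(4\lambda m(\lambda)^2)$,

$$
\mathbb E\|\xi_k-\mathbb E\xi_k\|^2\lesssim\frac1{Nb^d}\int_{\mathcal O_T}\zeta^2(v^2+\sigma^2)\lesssim\frac{\lambda}{Nb^d}\|\varphi\|_*^2+\nu,\qquad\nu:=\frac1{Nb^d\lambda\,m(\lambda)^2}.
$$

Projection onto the convex set $\mathcal F$ does not increase the distance to $f$. Hence $\|f-f_k\|_*$ is at most the $L^2$ norm of

$$
(I-P_k)R_0(\lambda)\varphi+P_k\Big(R_0(\lambda)\varphi+M^{-1}\!\int_0^T\!\zeta v\,dt\Big)+M^{-1}(\xi_k-\mathbb E\xi_k).
$$

Let $e_k=\mathbb E^N_{f,h}\|f-f_k\|_*^2$. If $\lambda_0$ and $C_0$ are large, (5.3) and (4.7) give

$$
e_k\le C\big(b_k^{2\alpha+4}+\nu\big)+2^{-2\alpha-5}e_{k+1}.
$$

Since $e_{J+1}\lesssim1$ and $2^{-J-1}<b$, iteration yields $e_0\lesssim b^{2\alpha+4}+\nu$. Finally, $\lambda^\theta\le b^{-2}$ and (5.3) imply

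$$
\|f-f_0\|\le2b^{-2}\|f-f_0\|_*+Cb^\alpha .
$$

So $\hat f_N=f_0$ satisfies (5.2). $\square$

**Lemma 5.3.** *In case (III), let $u_0=g=1$ and let $h,\gamma$ be as in Proposition 4.4. For large $N$, some estimator satisfies*

$$
\sup_{f\in\mathcal F}\mathbb E^N_{f,h}\|\hat f_N-f\|^2\lesssim\gamma^{-2}b^{2\alpha}.
$$

*Proof.* Let $Z_{i_j}$ be the earliest design point in $[2\tau,T)\times B(y_j,r)$, and write its time as $L_j\tau$. If there is none, put $L_j=\infty$. Since $\tau r^d=1/N$,

$$
\Pr(L_j>2+l)\le e^{-cl}\qquad\text{for }0\le l\le(\log N)^2. \tag{5.4}
$$

If some $L_j>(\log N)^2$, set $\hat f_N=1$. Otherwise, let $\hat f_N$ be a measurable minimizer over $\tilde f\in\mathcal F$ of

$$
\sum_j\exp\big|Y_{i_j}-u_{\tilde f}(Z_{i_j})\big| .
$$

It exists by compactness and Lemma 3.1(iii).

Let $\Omega_N$ be the event that $\max_jL_j\le(\log N)^2$ and $\max_i|W_i|\le\log N$. Its complement has probability $O(N^{-k})$ for every $k$, and the loss is bounded. It therefore suffices to work on $\Omega_N$.

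Put $\varphi=f-\hat f_N$ and $v_j=|u_f-u_{\hat f_N}|(Z_{i_j})$. Minimality and the inequality $e^{(s+s')/2}\le(e^s+e^{s'})/2$ give

$$
\sum_je^{v_j/2}\le\sum_je^{\sigma|W_{i_j}|}. \tag{5.5}
$$

In particular, $\max_jv_j\lesssim\log N$.

On any cube $Q=y+[0,\alpha b]^d$ with $y\in b\mathbb Z^d$, we have

$$
\|\varphi\|_{L^\infty(Q)}+b\|\nabla\varphi\|_{L^\infty(Q)}\lesssim\max_{Q\cap b\mathbb Z^d}|\varphi|+b^\alpha. \tag{5.6}
$$

To see this, subtract a Taylor polynomial of degree $\alpha-1$, rescale, and use the equivalence of norms on such polynomials.

The function $\varphi$ vanishes at all lattice points other than the $y_j$. Thus (4.10) and (5.6) give

$$
b\|\nabla\varphi\|_\infty\lesssim\gamma^{-1}b^\alpha(\log N)^3+N^{-\eta}b\|\nabla\varphi\|_\infty .
$$

For large $N$ the last term can be absorbed. Substituting the result into (4.10), we find

$$
|\varphi(y_j)|\lesssim\gamma^{-1}b^\alpha L_j(v_j+1).
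$$

We square (5.6) and sum over a tiling by cubes, of which $O(b^{-d})$ meet $\mathcal K$. Using $L_j^2(v_j+1)^2\lesssim L_j^4+e^{v_j/2}$ and (5.5), we obtain

$$
\|\varphi\|^2\lesssim\gamma^{-2}b^{2\alpha}\Big(1+b^d\sum_j\big(L_j^4+e^{\sigma|W_{i_j}|}\big)\Big).
$$

The indices $i_j$ depend only on the design, so each $W_{i_j}$ is conditionally standard normal. Together with (5.4), this shows that the bracket has bounded expectation on $\Omega_N$. $\square$

*Proof of Theorem 2.3.* Recall that $b^\alpha=\varepsilon_N$.

In case (I), apply Lemma 5.2 with $\rho=0$ and $\lambda=\lambda_0$. The right side of (5.2) is $\lesssim b^{2\alpha}+(Nb^{d+4})^{-1}=2b^{2\alpha}$.

In cases (II) and (IV), take

$$
\lambda=s_*^{-1/\theta}/C_0,\qquad\rho(t)=|\mathcal O|^{-1/p}\lambda^{1/p}e^{-\lambda t},
$$

so that $\|\rho\chi\|_p\le1$. By Lemma 4.2, we have $s_*\to0$, $s_*\ge b^2$ and $V(s_*)=s_*^{1/\theta}b^d\ge1/N$. Hence Lemma 5.2 applies for large $N$. Since $m(\lambda)\gtrsim\lambda^{1/p-1-\theta}$, (4.4) gives

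$$
Nb^{d+4}\lambda\,m(\lambda)^2\gtrsim Nb^{d+4}s_*^{2-2\kappa/\theta}=Nb^{2d/p}\Lambda(s_*)^2=b^{-2\alpha}. \tag{5.7}
$$

In case (III), take $h_N=2+h^{(N)}$ and apply Lemma 5.3 with $\gamma=1$. $\square$

*Proof of Theorem 2.4.* In case (I), the source $h\equiv2$ already works.

In cases (II) and (IV), use (4.5) with

$$
\rho(t)=|\mathcal O|^{-1/p}\sum_{k\ge2}k^{-2}2^{k/p}e^{-2^kt}.
$$

Then $\rho\in L^1(0,\infty)$ and $\|\rho\chi\|_p\le1$. Choose $\lambda$ as in the preceding proof. The term with $2^k\le\lambda<2^{k+1}$ shows that $m(\lambda)\gtrsim\lambda^{1/p-1-\theta}(\log N)^{-2}$. So (5.7) loses only a factor $(\log N)^4$.

In case (III), take $h=2+\sum_{k\ge k_0}k^{-2}h^{(2^k)}$ with $k_0\ge2$ large. If $2^k\le N<2^{k+1}$, apply Lemma 5.3 to the first $2^k$ observations, with $\gamma=k^{-2}$. $\square$

## 6. Conclusions

For $d\le3$ and potentials in $\mathcal F$, we have found the best exponent obtainable in the model of [KW25] when the source is bounded in $L^p$, $1\le p\le2$. For sources bounded in $L^2$, and for sources of bounded mass when $\theta>1/2$, no estimator or prior improves on $N^{-\alpha/(2\alpha+4+d)}$ uniformly over $\mathcal F$. For $\theta<1/p-1/2$, short pulses give a polynomial improvement that no source bounded in $L^p$ gives for the heat equation. In this range, the weak smoothing of subdiffusion helps the recovery.

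The improvement relies on a noise level that does not grow with the solution. Our upper bounds are proved for $u_0=g=1$, and their estimators are not Bayesian. We leave open whether a posterior distribution attains the rates (II)–(IV), and what the exact logarithmic factors are at $\theta=\theta_2$ and $\theta=\kappa$.
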